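# On Complexity of Existence of Routes and Supervisors Resilient to Smart Sensor Attacks on Planar Grid Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su showed that the existence of a nonblocking supervisor resilient to smart sensor attacks is decidable. His motivation was a GPS spoofer who leads a car into a trap by triggering the planned turns at wrong junctions, and he left the complexity of this navigator problem open. We determine it for planar grid maps with two-way streets, where routes may revisit streets. The existence of a resilient route is PSPACE-complete. When some turns are uncontrollable, the existence of a resilient finite-state nonblocking supervisor is EXPTIME-complete. We then add an odometer with any fixed rational relative tolerance in $(0,1]$. If it is compared with the plan at every turn, the route problem is decidable but Ackermann-complete, and one uncontrollable turn makes the supervisor problem undecidable. If it is compared only with the total planned length, both problems are undecidable. These lower bounds come from one polynomial-time construction, which turns a weighted automaton into a map whose resilient routes correspond exactly to the nonempty words that the automaton rejects.

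## 1 Introduction

An attacker who controls a sensor can do damage without forging any command. It suffices to make the controller issue its usual commands at the wrong moments. Within the supervisory control of discrete event systems (DES), defences against such attacks are studied in, e.g., [1]–[4], and resilience to covert actuator attacks in [5]. Su [1] characterizes smart sensor attacks by *risky pairs*, in which the commands of a legal run also admit a damage string. He derives a triply exponential procedure for deciding whether a resilient nonblocking supervisor exists. His motivating question is whether a given road network has a route that no GPS spoofer can divert into a trap, and he explicitly sets its complexity aside.

Two other lines of research bear on this question. The first is experimental. Zeng et al. [6] divert drivers by matching a fake route to the shape of the actual roads. Narain et al. [7] defeat inertial checks of turns and distances, and use a pruned search to recommend routes that are hard to spoof. The second line concerns particles in a planar maze that all obey one sequence of compass commands, for which hardness results and connections with automata are known [8], [9]. Those particles move deterministically. A spoofer chooses how far the car travels between commands, so every crossing gives him a choice. We know of no earlier lower bound for the navigator problem.

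One might hope that planar maps are easier than general plants, and that decidability survives a simple distance check. We show that both hopes fail. We formalize the example of [1] on subgraphs of the square grid with two-way streets, allowing several traps and routes that revisit streets. We also introduce two odometer checks, which are not part of [1]. For every fixed rational tolerance in $(0,1]$ we obtain the following classification.

| Distance check | Resilient route | Resilient finite-state nonblocking supervisor |
|---|---|---|
| None, as in [1] | PSPACE-complete | EXPTIME-complete |
| At every turn | Ackermann-complete | undecidable |
| Total length only | undecidable | undecidable |

Our first contribution is an exact realization of weighted automata by planar maps. The hardness of the underlying automata problems is known [10]–[13]. The difficulty is to realize them with no overpasses, no one-way streets and no labels, and with weights that are actual distances. Our second contribution is the route column of the table, whose lower bounds need only three traps. Its Ackermann upper bound extends the argument of Hofman and Totzke [11] from one counter to a two-sided tolerance. Our third contribution is the supervisor column. In particular, one exit that the car may miss turns a decidable problem into an undecidable one. As a by-product, the general problem of [1] is EXPTIME-hard.

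Section 2 gives an example and Section 3 the model. Section 4 constructs the maps. Sections 5 and 6 treat routes and supervisors, respectively, and Section 7 concludes. The longer proofs are collected in the Appendix.

## 2 A motivation example - a navigator with an odometer

A street runs east from the home $(0,0)$ to $(105,0)$. One side street runs from $(100,0)$ to $(100,3)$, and the office is one block west of its end. Another runs from $(105,0)$ to $(105,4)$, and a trap is one block west of its end. The boundaries of the squares $[100,101]\times[2,3]$ and $[105,107]\times[2,4]$ are also streets.

Write $\mathsf E^3$ for three blocks eastwards, and similarly for the other headings. The driver may circle the small square $k$ times before parking:
$$\mathsf E^{100}\mathsf N^3(\mathsf{E\,S\,W\,N})^k\,\mathsf W .$$
The only way to reach the trap with these turns is
$$\mathsf E^{105}\mathsf N^4(\mathsf E^2\mathsf S^2\mathsf W^2\mathsf N^2)^k\,\mathsf W .$$
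The lengths are $104+4k$ and $110+8k$. Without an odometer the spoofer succeeds for every $k$. If an overrun of more than 10% raises an alarm, he succeeds only for $k\le1$.

Thus a driver can gain security by making detours that force the spoofer's error to accumulate. We will see that, under this check, no computable function of the map size bounds the detours that may be needed.

## 3 A smart sensor attack model on grid maps

### 3.1 Preliminaries on maps and supervisors

A *map* is a finite subgraph of the grid $\mathbb Z^2$, given explicitly, with a *home*, an *office* and a set of *traps*, all distinct vertices. Its edges are called *blocks*. They have length one and can be used in both directions.

A *drive* is a walk from the home that makes no U-turn and stops if it reaches the office. A *route* is a drive ending at the office. A nonempty drive has a unique form
$$t=h_1^{\ell_1}\cdots h_r^{\ell_r},\qquad h_i\in\{\mathsf N,\mathsf E,\mathsf S,\mathsf W\},\quad \ell_i\ge1,\quad h_i\ne h_{i+1}.$$
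The factors are its *legs*, and $c(t):=h_1\cdots h_r$ is its *command word*. Given the first heading, $c(t)$ records precisely the sequence of left and right turns. Let $D_i(t):=\ell_1+\dots+\ell_i$ and $|t|:=D_r(t)$.

A map defines a plant $G$ whose events are the directed blocks. Its closed behaviour $L(G)$ is the set of drives, and its marked behaviour $L_m(G)$ is the set of routes. A set $\Sigma_{uc}$ of events is *uncontrollable*.

A *supervisor* $V$ assigns to each drive a set of enabled events containing $\Sigma_{uc}$. The drives that use only enabled events form $L(V/G)$, and $L_m(V/G):=L(V/G)\cap L_m(G)$. The supervisor is *nonblocking* if every drive in $L(V/G)$, including the empty one, is a prefix of a route in $L_m(V/G)$. As in [1, Assumption 1], supervisors must be realizable by finite-state automata.

### 3.2 Decoys and distance checks

Throughout the paper, fix a rational *tolerance* $\theta\in(0,1]$.

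**Definition 1.** A *decoy* of a route $t$ is a drive $s$ that ends at a trap and whose command word is a prefix of $c(t)$. Let $s$ have $r$ legs.

1. Under the check $\mathrm{free}$, every decoy is *covert*.
2. Under the running check $\mathrm{run}$, $s$ is *covert* if $|D_i(s)-D_i(t)|\le\theta D_i(t)$ for all $i<r$, and $D_r(s)\le(1+\theta)D_r(t)$.
3. Under the total check $\mathrm{tot}$, $s$ is *covert* if $|s|\le(1+\theta)|t|$.

A route is *resilient* if it has no covert decoy. A nonblocking supervisor $V$ is *resilient* if all routes in $L_m(V/G)$ are resilient. $\Box$

A decoy and its route form the navigator's version of a risky pair. The check $\mathrm{free}$ describes the attack of [1, Section 2], where the spoofer rescales each leg at will. In the running check the last leg has no lower bound, because the trap may come before the next turn is due. A decoy that is covert under $\mathrm{run}$ is covert under all three checks.

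**Problem 1.** Given a map, decide whether it has a resilient route. $\Box$

**Problem 2.** Given a map and $\Sigma_{uc}$, decide whether there is a resilient nonblocking supervisor. $\Box$

Problem 1 is the case $\Sigma_{uc}=\varnothing$ of Problem 2.

### 3.3 Preliminaries on weighted automata

A *weighted automaton* $\mathcal A$ over an alphabet $\Omega$ is a nondeterministic finite automaton whose transitions carry integer weights, written in unary. We associate three subsets of $\Omega^+$ with it:

- $L_{\rm free}(\mathcal A)$ consists of the words with an accepting run.
- $L_{\rm run}(\mathcal A)$ consists of the words with an accepting run whose partial sums of weights are all nonnegative.
- $L_{\rm tot}(\mathcal A)$ consists of the words with an accepting run of nonnegative total weight.

A bound is *Ackermannian* if it is the Ackermann function applied to a primitive recursive function. Ackermann-completeness refers to such time bounds and to primitive recursive reductions [15]. We use two known facts.

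**Fact 1.** Deciding whether $L_\chi(\mathcal A)=\Omega^+$ is PSPACE-complete for $\chi=\mathrm{free}$ [10], Ackermann-complete for $\chi=\mathrm{run}$ [11], and undecidable for $\chi=\mathrm{tot}$ [12], [13]. $\Box$

These are the universality problems for finite automata, one-counter nets and tropical automata, respectively. To obtain the form above, treat the empty word separately, move initial and final values onto transitions, and reverse signs in the tropical case.

Fact 1 also holds for $\Omega=\{0,1\}$. Choose a surjection from $\{0,1\}^d$ onto the alphabet, with $d\geq1$ minimal. Replace each transition by paths spelling the preimages of its letter, with the weight on the first bit. Then add a component of weight zero that accepts the words whose length is not divisible by $d$.

**Fact 2** ([14]; see also [15])**.** Let $z_0,z_1,\dots$ be a sequence in $r$ disjoint copies of $\mathbb N^m$, where the entries of $z_k$ are at most $3^kn$. Suppose there are no $k<l$ such that $z_k$ and $z_l$ lie in the same copy and $z_k\le z_l$ componentwise. Then the length of the sequence has an Ackermannian bound in $r+m+n$. $\Box$

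## 4 Encoding a weighted automaton in a planar map

Let $\mathcal A$ be a weighted automaton over $\Omega=\{0,1\}^d$. By adding states and duplicating transitions, we may assume that its states are $1,\dots,n$, that state 1 is the only initial state and has no incoming transition, and that state 2 is the only accepting state. We may also assume that there is at least one transition. Number the transitions $n+1,\dots,K$.

The map is a racetrack with *lanes* $0,\dots,K$. The planned route circles on lane 0 and spells one letter per lap. The other lanes stand for the states and transitions, and a decoy moves through them along a run of $\mathcal A$.

### 4.1 Tiles

The eastward part of the track is a row of *tiles* of width 10. In the coordinates of a tile, lane $k$ enters at $(0,10k)$ and leaves at $(10,10k)$.

The *arch of height $h$* is the path $\mathsf E^2\mathsf N^h\mathsf E^5\mathsf S^h\mathsf E^3$. The *lower arch* is $\mathsf E^2\mathsf S^2\mathsf E^5\mathsf N^2\mathsf E^3$. A *guard* on lane $k$ is a block from its *mouth* $(7,10k)$ to a trap at $(6,10k)$. In the first four types of tile, each lane is an arch of height 2 unless stated otherwise.

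- **Exit tile.** One extra block joins $(2,0)$ to the office $(2,-1)$. Another joins $(2,20)$ to a trap $(2,19)$.
- **Fork tile.** An extra street joins $(7,10)$ to $(7,2)$, and lane 1 has a guard.
- **Letter tile $j$**, for $1\le j\le d$. Lane 0 has the arch of height 2, the lower arch and a guard. A transition lane has only the arch of height 2 if bit $j$ of its letter is 0, and only the lower arch otherwise. State lanes are absent.
- **Pad tile.** Some transition lanes have arches of height 3 instead of 2.
- **Link tile $(i,j)$.** Let $\delta:=10|j-i|$ and suppose $i<j$. Every lane is $\mathsf E^5\mathsf S^2\mathsf{E\,N\,E\,N}\,\mathsf E^3$. The tile also contains the *connector*
$$\mathsf{E\,S\,E}\,\mathsf N^{\delta-3}\mathsf E^5\mathsf N^4\mathsf E^3$$
from $(0,10i)$ to $(10,10j)$. It crosses lanes $i,\dots,j-1$ at $x=2$, and these crossings are ordinary junctions. For $i>j$, exchange $\mathsf N$ and $\mathsf S$ in both paths.

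```
lane j   ----------+       +-----
                   |    +--+
                   +----+  |
             +-------------+
             |
lane k   ----+-----+       +-----
             |     |    +--+
             |     +----+
             |
lane i   -+--+-----+       +-----
          +--+     |    +--+
                   +----+
```
*Fig. 1. A link tile with $i<k<j$, not to scale.*

In a link tile, the lanes and the connector have the same command word. A car that turns at a crossing cannot complete this word, so the crossing acts as an overpass. The guards will play the role of one-way signs.

A lane has length 14 in each tile, or 16 if it is an arch of height 3. A connector has length $14+(\delta-2)$.

### 4.2 Assembly and calibration

For a transition $e$ from $p$ to $q$ with weight $\omega_e$, let
$$\beta_e:=\big(10(e-p)-2\big)+\big(10(e-q)-2\big)+26q .$$
Define
$$B:=\max_e\,(\beta_e+24|\omega_e|),\qquad n_e:=(B-\beta_e-24\omega_e)/2 .$$
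Then $B$ is even, $B\ge16$, and each $n_e$ is an integer in $[0,B]$. Starting at $x=0$, place the following from west to east:

1. the exit tile;
2. a *stretch* in which every lane is $\mathsf E^Z$;
3. the fork tile;
4. a link tile $(p,e)$ for each transition $e$, where $p$ is its source;
5. the letter tiles $1,\dots,d$;
6. $B$ pad tiles, with lane $e$ of height 3 in exactly $n_e$ of them;
7. a link tile $(e,q)$ for each transition $e$, where $q$ is its target.

The home is $(0,10)$. Let the row end at $x=X$. Close lane 0 by the *ring* $\mathsf E\,\mathsf S^5\mathsf W^{X+2}\mathsf N^5\mathsf E$. Close each state lane $k\ge2$ by the ring
$$\mathsf E^{k+1}\,\mathsf S^{11k+5}\,\mathsf W^{X+2k+2+H}\,\mathsf N^{11k+5}\,\mathsf E^{k+1+H}.$$
Ring $k$ passes below the row at height $-5-k$, so the rings are nested and disjoint. For $k\ge2$, ring $k$ is $26k+2H$ blocks longer than ring 0.

It remains to choose $Z$ and $H$. The number $J$ of tiles depends on neither, and a lap of lane 0 has length $\Lambda:=24J+14+2Z$. Take the least integer $Z$ such that $\theta Z\ge2B$ and $\theta\Lambda$ is an even integer. Let $H:=(\theta\Lambda-B)/2$, so that $H\ge B$.

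The *lap through $e$* starts at $x=0$ on the source lane of $e$. It takes the two connectors of $e$ and returns by the ring of the target. Its length is
$$\Lambda+\beta_e+2n_e+2H=(1+\theta)\Lambda-24\,\omega_e. \tag{1}$$
Thus a transition of weight zero uses up exactly the tolerance earned in one lap.

For $w\in\Omega^+$, the route $t_w$ starts on lane 1, descends to lane 0 in the fork tile, and completes $|w|$ laps. In letter tile $j$ of lap $i$, it takes the upper arch if bit $j$ of the $i$th letter is 0, and the lower arch otherwise. It finishes with $\mathsf E^2\mathsf S$ in the exit tile. Its first lap has length $\Lambda+10$, and the others have length $\Lambda$.

**Theorem 1.** For fixed $\theta$, this map is computable from $\mathcal A$ in polynomial time and has $d+2$ traps. For each check $\chi\in\{\mathrm{free},\mathrm{run},\mathrm{tot}\}$, its resilient routes are exactly the routes $t_w$ with $w\in\Omega^+-L_\chi(\mathcal A)$. $\Box$

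## 5 Complexity of the existence of a resilient route

Theorem 1 transfers the three bounds of Fact 1 to maps. Both decidable cases have matching upper bounds.

**Theorem 2.** For every fixed rational $\theta\in(0,1]$, Problem 1 is

1. PSPACE-complete under $\mathrm{free}$;
2. Ackermann-complete under $\mathrm{run}$;
3. undecidable under $\mathrm{tot}$.

The lower bounds hold for maps with three traps. $\Box$

**Corollary 1.** Consider maps with three traps that have a resilient route. Under $\mathrm{run}$, the length of a shortest resilient route has no primitive recursive bound in the size of the map. Under $\mathrm{tot}$, it has no computable bound. $\Box$

Proof: A decoy has no more legs than its route, so a given route can be tested in elementary time. With such a bound, exhaustive search would contradict part 2 or part 3 of Theorem 2. $\blacksquare$

The undecidability in part 3 disappears if a margin is left in the tolerance.

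**Proposition 1.** Let $0<\theta<\theta'\le1$ be rational. Under $\mathrm{tot}$, there is an algorithm that accepts every map with a resilient route at tolerance $\theta'$, and rejects every map with no resilient route at tolerance $\theta$. $\Box$

Proof: Let $f(t)$ be the least length of a decoy of the route $t$, or $\infty$ if there is none. Let $g(t):=|t|$, and let both functions be $\infty$ on words that are not routes. Both are computed by min-plus automata with nonnegative weights; the one for $f$ guesses one leg of the decoy per leg of $t$. A resilient route exists at tolerance $\theta$ if and only if $f\not\le(1+\theta)g$.

Given such automata for $f_1,f_2$ and $\eta>0$, the algorithm of Colcombet and Daviaud [16] distinguishes $f_1\le(1-\eta)f_2$ from $f_1\not\le f_2$. Apply it to $f$ and $(1+\theta')g$, after clearing denominators, with $1-\eta=(1+\theta)/(1+\theta')$. $\blacksquare$

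## 6 Decidability of the existence of a resilient nonblocking supervisor

Uncontrollable events force a supervisor to provide many resilient routes at once. Suppose that the northward block at $(2,0)$ in the exit tile is uncontrollable, so that the car may always miss its exit. A nonblocking supervisor must then offer a safe exit again and again. Under the running check, this forces the spoofer's error to behave like an exact counter.

**Theorem 3.** For every fixed rational $\theta\in(0,1]$, and for finite-state supervisors, Problem 2 is

1. EXPTIME-complete under $\mathrm{free}$;
2. undecidable under $\mathrm{run}$, even if $|\Sigma_{uc}|=1$;
3. undecidable under $\mathrm{tot}$, even if $\Sigma_{uc}=\varnothing$. $\Box$

By Theorem 2, the uncontrollable event in part 2 is necessary. The proof of that part represents counters as in [11] and uses a budget counter as in Mayr's work on lossy machines [17]. The closest earlier result is the undecidability of universality for one-counter nets on infinite words [18].

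Parts 2 and 3 do not conflict with [1], whose detector is finite-state. The hardness in part 1 carries over to the general model of [1]. Suppose that all events are observable and that the attacker may replace each event by a string in $\Delta=\Sigma\cup\{\epsilon\}$. A risky pair [1, Theorem 1] then consists of $\sigma_1\cdots\sigma_r\in L_{dam}$ and $\nu_1\cdots\nu_r\in L(V/G)$, with $\nu_i\in\Delta$ and $\sigma_i\in V(\nu_1\cdots\nu_{i-1})$ for all $i$.

**Proposition 2.** Given deterministic automata for a general plant $G$ and for $L_{dam}$, deciding whether some nonblocking supervisor has no risky pair is EXPTIME-hard. This holds with all events observable and $\Delta=\Sigma\cup\{\epsilon\}$. $\Box$

## 7 Conclusions

We have classified the navigator problem of [1] on planar two-way grid maps. Planarity does not make it tractable. An odometer read at every turn raises the route problem beyond primitive recursive time and makes the finite-state supervisor problem undecidable. A check of the total length makes both undecidable, although the route problem can still be solved up to any margin in the tolerance.

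Our hard instances use at least three traps, and their resilient routes revisit streets. We have not determined the complexity for a single trap, or for an odometer that is reset at each turn.

## Appendix

### 1. Proof of Theorem 1

The numbers $B,J,Z,H$ are polynomially bounded, and hence so is the map. There is one trap in the exit tile, one in the fork tile and one in each letter tile.

**Step 1: every resilient route is some $t_w$.** Let $t$ be a route. Traps are dead ends, so $t$ visits none. Consider two manoeuvres.

(a) The route arrives at the mouth of a guard heading west. Its leg must end there. Prolonging that leg by one block gives a decoy.

(b) A mouth lies in the interior of a vertical leg, and the next leg heads west. Turning west at the mouth gives a decoy. Its vertical leg is shorter by at most 10 blocks, and its last leg has length one.

Every mouth lies east of the stretch, so $t$ has covered at least $Z$ blocks on reaching it. Since $\theta Z\ge2B\ge32$, both decoys are covert under $\mathrm{run}$, and hence under every check. So a resilient route $t$ makes neither manoeuvre.

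Consider the block immediately east of the mouth in the fork tile. After its removal, the component of the home consists of lane 0 with its ring, lane 1 up to that mouth, the fork street, the guards and the office. If $t$ crossed this block eastwards, it would have to return through it, which is manoeuvre (a). So $t$ stays in that component.

Therefore $t$ follows lane 1 and descends the fork street to $(7,2)$. By (b), it cannot turn west there, so it joins lane 0 in the forward direction. It never climbs the fork street again, because within the component that leads only to dead ends.

At the mouth in a letter tile it must turn east, since going straight on forces manoeuvre (b). Its only remaining choices are the arch in each letter tile and whether to stop in the exit tile. Hence $t=t_w$ for some $w\in\Omega^+$.

**Step 2: the decoys of $t_w$ correspond to the accepting runs on $w$.** For an accepting run $\pi=e_1\cdots e_l$ on $w$, let $s_\pi$ make the laps through $e_1,\dots,e_l$ and then take $\mathsf E^2\mathsf S$ into the trap of the exit tile. Then $c(s_\pi)=c(t_w)$, so $s_\pi$ is a decoy.

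Conversely, let a drive $s$ follow the commands of $t_w$. Call it *stuck* if it cannot reach a point where the next command can be executed. Suppose that $s$ and $t_w$ enter a tile during legs with the same index, and that $t_w$ traverses the tile. We claim that $s$, if continued, either gets stuck or leaves the tile in step with $t_w$ along its lane, the fork street or the connector.

In a tile with arches, the commands are $\mathsf{ENESE}$ or $\mathsf{ESENE}$. The entering street ends at $x=2$, or at the border if the lane is absent. So $s$ must take the arch on the commanded side, and it is stuck if that arch is missing. It then reaches the vertical street at $x=7$, which it must leave eastwards. The only such exit is on its own lane, except that lane 1 of the fork tile also gives access to $(7,0)$.

In a link tile $(i,j)$ with $i<j$, the commands are $\mathsf{ESENENE}$. A drive entering on lane $k$ has at most three places to turn south.

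- At $(5,10k)$. All remaining turns are then forced, and it follows lane $k$.
- At a crossing $(2,10k)$. It can next turn east only at a lower crossing $(2,10k')$. The street from there to $(5,10k')$ has no further exit to the north, so it is stuck.
- At $(1,10i)$, if $k=i$. It is then forced onto the street $x=2$, heading north. If it turns east at a crossing, the next command is $\mathsf N$ and it is stuck as before. Otherwise it turns east at $(2,10j-4)$ and must complete the connector.

The case $i>j$ is symmetric, so the claim holds.

The stretch and the rings contain no junctions, and $s$ is stuck at $x=X$ on a lane without a ring. By induction, $s$ keeps in step with $t_w$ until it ends or is stuck. It heads west only on rings, so it never reaches the trap of a guard. It can turn south at $x=2$ in the exit tile only on the last command of $t_w$.

A decoy therefore completes $|w|$ laps and finishes on lane 2. It avoids lane 0, which it could never leave. In each lap it starts on a state lane $p$. To pass the letter tiles, it must take the connector to a transition $e$ that has source $p$ and carries the current letter of $w$. To find a ring, it must then take the connector to the target of $e$. Hence it equals $s_\pi$ for an accepting run $\pi$.

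**Step 3: covertness of $s_\pi$.** Under $\mathrm{free}$ there is nothing more to prove. Let $P_i:=\omega_{e_1}+\dots+\omega_{e_i}$. At corresponding turns or lap ends, let $D$ and $D'$ be the distances covered by $t_w$ and $s_\pi$. Call $(1+\theta)D-D'$ the *slack*. It starts at $u_0=0$. By (1), its value after $i\ge1$ laps is
$$u_i=10(1+\theta)+24P_i .$$

The final slack is $10+13\theta+24P_l$. Since $0<10+13\theta<24$, it is nonnegative if and only if $P_l\ge0$. This settles the check $\mathrm{tot}$.

For $\mathrm{run}$, first suppose that $P_i\le-1$ for some $i$. Both drives turn two blocks after the end of lap $i$. The slack there is $u_i+2\theta\le-2$, so $s_\pi$ is not covert.

Now suppose that all $P_i\ge0$, so that all $u_i\ge0$. At the six turns of a link tile, the distance along the connector minus the distance along a lane is
$$-4,\quad-5,\quad-5,\quad\delta-9,\quad\delta-5,\quad\delta-2. \tag{2}$$
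In pad tiles and rings, each leg of $s_\pi$ is at least as long as the corresponding leg of $t_w$. Consider the turns of lap $i$, and write $e=e_i$.

- In the exit tile the two drives make identical moves, so the slack is at least $u_{i-1}$.
- At later turns, up to the end of the ring's southward leg, $t_w$ has covered at least $Z$ blocks of this lap. By (2), $s_\pi$ has covered at most $\beta_e+2n_e$ blocks more in this lap. Since $\beta_e+2n_e=B-24\omega_e\le2B\le\theta Z$, the slack is again at least $u_{i-1}$.
- At the last two turns, $t_w$ has at most 6 blocks of the lap left and $s_\pi$ has at least $H\ge16$. So the slack is at least $u_i-12+H\ge u_i$.

The final three blocks only increase the slack. Hence $D'\le(1+\theta)D$ at the end of every leg.

It remains to check that $D'\ge(1-\theta)D$. Before the first passage of the stretch, $D'=D$. Afterwards $\theta D\ge32$, whereas $D'\ge D-15$: the fork accounts for 10 blocks, and by (2) an unfinished connector accounts for at most 5.

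Thus $s_\pi$ is covert under $\mathrm{run}$ if and only if all $P_i\ge0$. Together, the three steps prove the theorem. $\blacksquare$

### 2. Proof of Theorem 2

The lower bounds follow from Theorem 1 with $d=1$ and Fact 1. For the upper bounds, let the map have $m$ vertices.

**The check $\mathrm{free}$.** While reading a route, maintain the last directed block and the set $Y$ of endpoints of all drives with the same command word. Initially $Y$ contains only the home. When a leg with heading $h$ begins, replace $Y$ by the set of vertices reachable from $Y-\{\text{office}\}$ by one or more blocks in direction $h$.

The route is resilient if and only if $Y$ never contains a trap. So the resilient routes are recognized by a deterministic automaton whose states have polynomial size. Its nonemptiness can be decided in polynomial space.

**The check $\mathrm{run}$.** Write $\theta=\theta_1/\theta_2$ with positive integers $\theta_1,\theta_2$. Let $t$ be a resilient route with the least number $M$ of legs.

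For $1\le i<M$, a *survivor at $i$* is a drive $s$ whose command word consists of the first $i$ commands of $t$ and which satisfies $|D_j(s)-D_j(t)|\le\theta D_j(t)$ for all $j\le i$. Its *record* is $(x,u,v)$, where $x$ is its endpoint and
$$u:=\theta_2\big((1+\theta)D_i(t)-D_i(s)\big),\qquad v:=\theta_2\big(D_i(s)-(1-\theta)D_i(t)\big).$$
These are natural numbers with
$$u+v=2\theta_1D_i(t). \tag{3}$$
Let $F_i$ be the set of records at $i$. Write $F_i\sqsubseteq F_j$ if for every $(x,u,v)\in F_i$ there is $(x,u',v')\in F_j$ with $u\le u'$ and $v\le v'$.

We claim that $F_i\not\sqsubseteq F_j$ whenever $i<j<M$ and legs $i$ and $j$ of $t$ have the same endpoint and heading. Suppose otherwise, and delete legs $i+1,\dots,j$ from $t$. The result is a route with fewer legs, so it has a covert decoy $s$.

If $s$ has at most $i$ legs, it is also a covert decoy of $t$. Otherwise its first $i$ legs form a survivor at $i$. Replace them by a survivor at $j$ with a dominating record. Each later leg changes $u$ and $v$ by the same amounts as before, so we obtain a covert decoy of $t$. Both cases contradict the resilience of $t$, which proves the claim.

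The sets $F_i$ can be large, so we summarize them by vectors at widely spaced times. Let $i_0:=1$, and let $i_{k+1}$ be the least index with $D_{i_{k+1}}(t)\ge2D_{i_k}(t)$. Keep only indices below $M$. Every leg is shorter than $m$, so $D_{i_k}(t)\le3^km$. For each vertex $x$ define
$$\lambda_k(x):=\max\{u+1\mid(x,u,v)\in F_{i_k},\ u\le v\},$$
$$\mu_k(x):=\max\{v+1\mid(x,u,v)\in F_{i_k},\ v<u\},$$
where $\max\varnothing=0$.

Suppose that $k<l$ and $(\lambda_k,\mu_k)\le(\lambda_l,\mu_l)$. Let $(x,u,v)\in F_{i_k}$ with $u\le v$. Then there is $(x,u',v')\in F_{i_l}$ with $u\le u'\le v'$. By (3),
$$v'\ge\theta_1D_{i_l}(t)\ge2\theta_1D_{i_k}(t)\ge v .$$
The case $v<u$ is symmetric. Hence $F_{i_k}\sqsubseteq F_{i_l}$.

Label $(\lambda_k,\mu_k)$ with the endpoint and heading of leg $i_k$. By the claim, we obtain a sequence in $4m$ copies of $\mathbb N^{2m}$ with no increasing pair. Its $k$th term has entries at most $3^k\cdot2\theta_1m$, so Fact 2 bounds its length.

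If $k$ is its last index, then $|t|\le3^{k+1}m$. If it is empty, then $|t|<m$. Thus $|t|$ has an Ackermannian bound, and exhaustive search decides the problem in Ackermannian time. $\blacksquare$

### 3. Proof of Theorem 3

Part 3 is contained in Theorem 2.

**Part 1, upper bound.** By the preceding proof, the resilient routes are recognized by a deterministic automaton of exponential size. No route is a proper prefix of another. Hence a resilient nonblocking supervisor exists if and only if the supremal controllable sublanguage of this language is nonempty. That sublanguage is regular and can be computed in time polynomial in the automaton [19].

**Part 1, lower bound.** By [20], some EXPTIME-complete language is accepted by an alternating Turing machine in polynomial space. We may assume that all its computations halt, and that each nonhalting configuration has two successors, numbered 0 and 1.

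View a letter of $\{0,1\}^d$ as a *symbol*, coded in the first $d-1$ bits, followed by a *choice bit*. Given an input, call a word *good* if its symbols spell a sequence of configurations of fixed length, divided by separators $\#_0$ or $\#_1$, such that:

- the first configuration is initial, and the last is halting and accepting;
- an existential configuration is followed by the successor named by the subscript of the next separator;
- a universal configuration is followed by the successor named by the choice bit of the next separator.

As in [10], an automaton $\mathcal A$ of polynomial size accepts exactly the words that are not good. It guesses a violation of the format, of the first or last configuration, or of the update of one tape cell. Give all its transitions weight zero and build the map of Theorem 1. Let $\Sigma_{uc}$ consist of the northward and southward blocks leaving $(2,0)$ in letter tile $d$.

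If the machine accepts, a supervisor can write configurations according to a winning strategy, respond to the choice bits, and exit at the end. Its closed behaviour is finite. It is nonblocking, and it is resilient by Theorem 1.

Conversely, let $V$ be nonblocking and resilient. Every route in $L_m(V/G)$ is $t_w$ for a good word $w$. Call the configurations in these words *reached*. The initial configuration is reached, every reached halting configuration is accepting, and every reached existential configuration has a reached successor.

After a reached universal configuration, $V$ cannot disable either choice bit of the separator. By nonblockingness both choices extend to routes, so both successors are reached. Since all computations halt, the machine accepts.

**Part 2.** A two-counter machine is a finite directed graph with a start vertex and a halt vertex. Its edges are labelled $inc_j$, $dec_j$ or $zero_j$, where $j\in\{1,2\}$. It is undecidable whether some path from start to halt can be executed from empty counters [21].

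Let $C$ be the regular language of labels of all paths from start to halt, after replacing each $inc_j$ by $dec_3\,inc_j$ and each $dec_j$ by $dec_j\,inc_3$. A *round* is a word in
$$C\,(dec_3\,inc_1)^*\,zero_3\,(dec_1\,inc_3)^*\,zero_1\,(dec_2\,inc_3)^*\,zero_2\,\# .$$
Let $R$ consist of the words formed by a prefix in $inc_3^*$ followed by one or more rounds. Code the ten letters injectively in $\Omega=\{0,1\}^4$.

Evaluate a word on three counters that start at zero. Increments and decrements act as usual, except that decrementing an empty counter leaves it empty. We call this a *slip*. Other letters have no effect. A word is *clean* if counter $j$ is empty at every occurrence of $zero_j$.

We construct $\mathcal A$ so that $\Omega^+-L_{\rm run}(\mathcal A)$ is the set of clean words of $R$. One component has weight zero and accepts the complement of $R$. For each $j\in\{1,2,3\}$ there is a further component with three states:

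- The initial state loops on every letter with weight 0. On $inc_j$ it may move to the middle state with weight 1.
- The middle state loops with weight 1 on $inc_j$, weight $-1$ on $dec_j$, and weight 0 on all other letters. On $zero_j$ it may move to the accepting state with weight $-1$.
- The accepting state loops on every letter with weight 0.

By induction, a run with nonnegative partial sums that is in the middle state has weight at most the value of counter $j$. When that counter is positive, equality is attained by entering the middle state at its most recent increment from 0 to 1. So this component accepts, with nonnegative partial sums, exactly when some $zero_j$ meets a positive counter. Thus $\mathcal A$ is as required.

Build the map of Theorem 1. Let $\Sigma_{uc}$ contain only the block from $(2,0)$ to $(2,1)$ in the exit tile.

Suppose that the machine has a halting computation, and let $b$ bound the sum of its counters. Then some round $\rho$ leads from the values $(0,0,b)$ back to $(0,0,b)$, with no slip and with all zero tests correct. Hence $inc_3^b\rho^k$ is a clean word of $R$ for every $k\ge1$. Let the supervisor spell $inc_3^b\rho\rho\cdots$ and enable the block to the office exactly after each $\#$. It is finite-state and nonblocking, and it is resilient by Theorem 1.

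Conversely, let $V$ be a resilient finite-state nonblocking supervisor. Since the closed-loop system has finitely many states, there is a number $b$ such that each of its drives extends by at most $b$ blocks to a route in $L_m(V/G)$.

Take a route $t_{w_1}\in L_m(V/G)$. Replace its last block by the uncontrollable block, and extend the result by at most $b$ blocks to a route $t_{w_2}\in L_m(V/G)$. Repeating this gives clean words $w_1,w_2,\dots$ of $R$. Each is a proper prefix of the next, and $|w_{k+1}|-|w_k|\le b$. Their limit is a clean infinite word with infinitely many rounds, whose lengths are bounded.

At the end of a round, counters 1 and 2 are empty. Counter 3 is at most the length of the round, because it was empty at $zero_3$. So the sum of the counters at the ends of rounds is bounded. On the other hand, a round has equally many increments and decrements, so it increases this sum by its number of slips.

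Hence some round after the first has no slip. It starts with counters 1 and 2 empty, and all its zero tests are correct. Its factor in $C$ therefore describes a halting computation. $\blacksquare$

### 4. Proof of Proposition 2

Take the automaton $\mathcal A$ from part 1 of Theorem 3. Write its letters as $(a,i)$, where $a$ is a symbol and $i$ a choice bit, and number its transitions from 2 upwards. The controllable events are the symbols $a$ and the events $b_0,b_1,\tau,end$. The uncontrollable events are $u_0,u_1$.

Let $L(G)$ be the prefix closure of the set of strings $f_1\cdots f_l\,end$, where $l\geq1$ and each factor has the form $a\,u_ib_i\,\tau^k$ with $k\ge1$. Such a string *spells* the word formed by its pairs $(a,i)$. It is marked if all exponents $k$ equal 1. It belongs to $L_{dam}$ if the exponents are the transition numbers of an accepting run on the word it spells. Both $G$ and $L_{dam}$ have deterministic automata of polynomial size.

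Suppose that a nonblocking supervisor $V$ has no risky pair. Then every string in $L_m(V/G)$ spells a good word. Otherwise we could raise its exponents according to an accepting run, and erasing all but the last $\tau$ of each factor would give a risky pair. Since $u_0$ and $u_1$ are uncontrollable, the argument with reached configurations shows that the machine accepts.

Conversely, suppose that the machine accepts. Let $V$ follow a winning strategy with all exponents equal to 1, enabling only the controllable event that it needs next. The controllable parts of its control patterns then have the successive forms $\{a\},\varnothing,\{b_i\},\{\tau\}$. This repeats until $\{end\}$ is issued after a good word.

In a risky pair, each event of the damage string advances this sequence by at most one position. After using $a$, the damage string must execute some $u_i$ and then $b_i$, so it must advance twice. It must advance once more to execute $\tau$, and once more to leave the block of $\tau$'s.

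By induction it spells the same word as the supervisor. It can execute $end$ only when that word is good. But a good word has no accepting run, so there is no risky pair. $\blacksquare$
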